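# Linear Programming with Violations on Integer Inputs: Dimension Four and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan showed that a point inside all but $k$ of $n$ halfplanes can be found in roughly $n+k^2$ time, gave evidence for a lower bound of $n+k^d$ in $\mathbb{R}^d$, and asked what happens in dimension four and higher. We study this question for halfspaces with polynomially bounded integer coefficients. In 4-d we give a Monte Carlo algorithm that runs in $O((n+k^4)n^\varepsilon)$ time.

In 5-d the pattern breaks, assuming a hypothesis that we state for a Hopcroft-type problem: deciding whether given lines cover a narrow grid. Almost linear time is possible in 5-d for $k\le n^{1/8}$, and under the hypothesis the exponent $1/8$ cannot be raised. Under the analogous hypothesis for polynomial curves, the critical exponent in $\mathbb{R}^d$ is $\Theta(1/d^2)$ rather than $1/d$.

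**Key words.** computational geometry, linear programming, outliers, Hopcroft's problem

**AMS subject classifications.** 68U05, 68Q25, 68W20, 90C05

## 1 Introduction

**Motivation: the price of outliers.** Suppose we want a hyperplane that separates $n$ red and blue points except for $k$ of them, or a linear model that fits all but $k$ of $n$ observations. For $k=0$ and a fixed number of variables, this takes linear time [14]. How many outliers can be allowed before the problem becomes substantially harder? Is their cost added to the cost of reading the input, or multiplied by it?

**LP with violations: the problem and background.** Let $H$ be a multiset of $n$ closed halfspaces in $\mathbb{R}^d$, with $d\ge2$ fixed. Write $V(p)$ for the members of $H$ that the point $p$ violates, and let
$$I_k(H)=\{p\in\mathbb{R}^d : |V(p)|\le k\}.$$
*LP with at most $k$ violations* asks us to minimize a linear function $f$ over $I_k(H)$, or to report that this set is empty. The instance is *feasible* if $I_0(H)\neq\emptyset$.

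Matoušek [13] solved the problem with $O(k^{d+1})$ operations on a dynamic LP data structure. Chan [3] obtained expected time $O((n+k^2)\log n)$ in 2-d, and near $O(n+k^{11/4}n^{1/4})$ in 3-d. He also observed that the conjectured hardness of affine degeneracy testing implies an $\Omega(n+k^d)$ lower bound (see also [15]). His algorithms construct concave surfaces explicitly, which is too expensive in 4-d, and he left dimension four and higher as an open problem. The obvious guess is that $n+k^d$ is about right for every $d$.

**Main results.** We show that this bound is attainable up to $d=4$ and, conditionally, in no higher dimension.

Throughout the paper, **input numbers are integers bounded by a fixed polynomial in the input size**, and the model is the word RAM. The notation $O^*(\cdot)$ hides a factor $n^\varepsilon$, for an arbitrarily small constant $\varepsilon>0$. Our LP algorithms are Monte Carlo and are correct with high probability.

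Let $\theta_d$ be the infimum of all $\theta$ such that the problem in $\mathbb{R}^d$ can be solved in $O^*(n)$ time whenever $k\le n^{1/\theta}$. The guess above would give $\theta_d=d$. Table 1 lists our results.

| dimension | running time | upper bound on $\theta_d$ | lower bound on $\theta_d$ |
|---|---|---|---|
| $d\le4$ | $O^*(n+k^d)$ | $d$ | $d$ |
| $d=5$ | $O^*(\min\{nk+k^5,\ n+k^8\})$ | $8$ | $8$ |
| $d\ge6$ | $O^*(\min\{nk^{d-4}+k^d,\ n+k^{(d-1)\lfloor d/2\rfloor}\})$ | $(d-1)\lfloor d/2\rfloor$ | $(d-1)\lfloor (d+1)/3\rfloor$ |

Table 1: Results for polynomially bounded integer inputs. The lower bound in the first row is from [3] and assumes the degeneracy conjecture for such inputs. The other two assume the grid hypothesis below.

Fix an integer $D\ge2$. In the *grid covering* problem we are given $n$ polynomials of degree less than $D$ with integer coefficients, and two numbers $r,U\le n$. We must decide whether the graphs of the polynomials cover the grid $\{1,\dots,r\}\times\{0,\dots,U-1\}$. Brute force takes $O(nr)$ time, and point location in the dual arrangement takes $O^*(n+(rU)^D)$ time.

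> **Grid hypothesis for $D$.** There are no constants $\alpha<D$ and $\rho>0$ such that grid covering can be solved in $O^*(n)$ randomized time on all instances with $n\ge U^\alpha$ and $r\le U^\rho$.

For $D=2$, grid covering is a covering version of Hopcroft's point–line incidence problem, on Elekes's extremal point set [8]. There are $\Omega(U^2/r)$ lines that meet every column in a grid point. Any $n$ of them have $nr$ incidences and no $K_{2,2}$, which is the obstruction behind Erickson's lower bound for partitioning algorithms [9]. The hypothesis asks only for some polynomial excess over linear time. It is introduced here, however, and we cannot derive it from a standard conjecture.

For $d\ge13$ we also give evidence from unrestricted point sets. An $O^*(n+k^d)$ algorithm would decide whether each of $N$ points lies on one of $N$ lines in time polynomially below $N^{4/3}$, the bound given by known algorithms for Hopcroft-type problems [4].

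**Techniques and related work.** Section 2 reduces the problem to about $k^{d-1}$ range queries. It combines Clarkson's sampling argument [6], Chan's LP queries [2], and the familiar idea of sampling at rate about $1/k$ to miss the outliers [1, 3].

Section 3 answers such queries in 4-d in almost linear total time. The closest work we know is a recent preprint on 3-d Euclidean minimum spanning trees [11], a problem that reduces to 4-d halfspace emptiness. We use this range searching bound as a tool and claim no priority for it. Our proof does not depend on [11].

Section 4 shows that all $k^{d-1}$ queries can be made hard at once. It uses the doubled hyperplanes of [3] and Erickson's lifting of incidences to halfspaces [10]. The new ingredient is an arrangement of $O(m)$ hyperplanes whose $m^{d-1}$ least violating points project, up to tiny errors, onto consecutive integer points of a parabola.

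**Applications.** The least $k$ with $I_k(H)\ne\emptyset$ can be found by doubling and binary search. Together with Section 5, this gives $O^*(n+k^4)$ time for each of the following problems on polynomially bounded integer data.

- Given $n$ red and blue points in $\mathbb{R}^4$, find a hyperplane minimizing the total number $k$ of red points above it and blue points below it.
- Given $n$ points in $\mathbb{R}^4$ and a number $k$, find the hyperplane with the least maximum vertical error when $k$ points may be ignored.
- Given $n$ points in the plane and a number $k$, find the cubic polynomial that is best in the same sense.

## 2 An algorithm based on batched violation reporting

Assume $k\ge1$. As usual, we confine the problem to a box $Q$ of polynomial size, large enough that emptiness, unboundedness and the optimum can be read off from the answer. Order points lexicographically by $(f(p),p_1,\dots,p_d)$. We seek the smallest point $p^*$ of $I_k(H)\cap Q$, if there is one.

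1. Put each halfspace into a sample $R$ with probability $1/(2k)$. For a flat $L$, write $K_L=L\cap Q\cap I_0(R)$.
2. Grow a tree of flats from the root $\mathbb{R}^d$, one level at a time. At a flat $L$ of dimension at least 2 with $K_L\ne\emptyset$, compute the smallest point $p_L$ of $K_L$ and the list $V(p_L)$. If $|V(p_L)|\le k$, record $p_L$. The children of $L$ are the nonempty flats $L\cap\partial h$ with $h\in V(p_L)$.
3. For each line $L$ in the tree, record the smallest point of $K_L\cap I_k(H)$, if any. Return the smallest recorded point.

Every recorded point lies in $I_k(H)$. With probability at least $1/2$, the sample misses $V(p^*)$, and we claim that $p^*$ is then recorded.

Let $L$ be a node containing $p^*$. Then $p^*\in K_L$, so we are done if $L$ is a line or $p_L=p^*$. Otherwise, all points of the segment $p^*p_L$ other than $p^*$ are smaller than $p^*$, and hence lie outside $I_k(H)$. So some halfspace $h$ contains $p^*$ but misses points of the segment arbitrarily close to $p^*$. Then $p^*\in\partial h$ and $h\in V(p_L)$, so a child of $L$ contains $p^*$. The claim follows by induction.

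**Step 1: the size of the tree.** There are $O(n^d)$ distinct sets $V(p)$, and one of size greater than $s$ is missed by $R$ with probability at most $e^{-s/(2k)}$. Hence, for some $s=O(k\log n)$, with high probability every point of $I_0(R)$ has at most $s$ violations. Level $j$ of the tree then has at most $s^j$ flats.

**Step 3: the lines.** Compute both endpoints of the segment $K_L$, with their violation lists. Every halfspace on neither list contains the whole segment. Sorting and scanning the at most $2s$ remaining ones takes $O(s\log s)$ time per line, or $O^*(k^d)$ in total.

**Step 2: computing the points $p_L$.** We use the method of [2, 6], which also gives the endpoints in step 3. Form samples $R=R_0\supseteq R_1\supseteq\dots\supseteq R_g$, each drawn from the preceding one at rate $n^{-\varepsilon}$, with $g=\lceil2/\varepsilon\rceil$. With high probability, $R_g$ is empty and every point of $I_0(R_{i+1})$ violates $O(n^\varepsilon\log n)$ members of $R_i$.

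To optimize over $L\cap Q$ subject to $R_i$ and an explicit list $G$, first optimize recursively subject to $R_{i+1}$ and $G$. Stop if there is no solution or if the solution satisfies $R_i$. Otherwise add its violators in $R_i$ to $G$, and repeat. The answer is determined by the original $G$ and at most $d+1$ members of $R_i$. Every unsuccessful round adds a new one of these members, so there are at most $d+2$ rounds. At depth $g$ we solve an explicit LP of size $O(n^\varepsilon\log n)$.

Run this procedure in lockstep for all flats of a level. What remains is a constant number of batches of *violation reporting*: given at most $n$ halfspaces and $q=O(s^{d-1})$ points, list all $K$ pairs in which the point violates the halfspace. In every batch $K=O^*(k^d)$. Each query point is a vertex defined by input hyperplanes and facets of $Q$, so it has $O(\log n)$ bits.

**Lemma 2.1** *Suppose that $n$ halfspaces and $q$ points in $\mathbb{R}^4$ are described by quotients of integers of absolute value at most $N$, where $N\ge n+q$. For any fixed $\varepsilon>0$, violation reporting takes $O((n+q+K)N^\varepsilon)$ time.*

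The proof is in Section 3. For $d\le4$, the lemma gives total time $O^*(n+k^d)$.

For $d\ge5$ there are two options. We can apply the lemma separately inside each of the at most $s^{d-4}$ four-dimensional flats of the tree, and treat larger flats by brute force. This costs $O^*(nk^{d-4}+k^d)$. Or we can store the query points in the structure of Clarkson and Shor [7], which has expected preprocessing time $O(q^{\lfloor d/2\rfloor+\varepsilon})$ and reports the points in a halfspace in time $O(\log q)$ plus their number.

We abort any run that exceeds its time bound, repeat $O(\log n)$ times, and keep the best answer. This establishes:

**Theorem 2.2** *For polynomially bounded integer inputs in $\mathbb{R}^d$, LP with at most $k$ violations can be solved with high probability in time $O^*(n+k^d)$ if $d\le4$, and in time*
$$O^*\big(\min\{nk^{d-4}+k^d,\ n+k^{(d-1)\lfloor d/2\rfloor}\}\big)\qquad\text{if } d\ge5 .$$

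## 3 A 4-d algorithm for violation reporting

We prove Lemma 2.1. It is enough to *mark* the points that violate at least one halfspace, in $O((n+q)N^{O(\varepsilon)})$ time. Indeed, place the halfspaces at the leaves of a balanced binary tree, and pass a point to the children of a node only if it is marked for that node's halfspaces. Each level then involves $n$ halfspaces and at most $q+2K$ points.

Split the halfspaces into eight classes by the position and sign of their first nonzero coefficient. Within one class, we can write a point as $(x_p,a_p)$ and a halfspace as $(y_h,b_h)$, with $x_p,y_h\in\mathbb{R}^3$, so that
$$p\text{ violates }h\iff\langle x_p,y_h\rangle>a_p+b_h .$$

Fix a rational $\varepsilon\in(0,1)$, and let $C=[-4,4]^3$. For nonempty bounded $A,B\subset\mathbb{R}^3$, define
$$\sigma(A,B)=\sup\{\langle x-x',y-y'\rangle : x,x'\in A,\ y,y'\in B\}.$$
Given Borel probability measures $\mu,\nu$ on $C$, the *weight* of a Borel rectangle $A\times B\subseteq C\times C$ is
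$$\big(\mu(A)\nu(B)^\varepsilon+\mu(A)^\varepsilon\nu(B)\big)\,\sigma(A,B)^\varepsilon .$$
This is at most $(\mu(A)+\nu(B))\,\sigma(A,B)^\varepsilon$.

Call $\varphi:\mathbb{R}^3\to\mathbb{R}$ *admissible* if it is convex and all its subgradients lie in $C$. For $\tau=2^{-j}$, partition $C$ into cubical *cells* of side $\tau$. Call $(x,y)\in C\times C$ *tight* if
$$\varphi(x')\ge\varphi(x)+\langle x'-x,y\rangle-15\tau\quad\text{for all }x'\in[-5,5]^3 .$$

**Lemma 3.1** *There is a $\tau=2^{-j}$, depending only on $\varepsilon$, with the following property. For all $\mu,\nu$ and every admissible $\varphi$, the tight pairs can be covered by rectangles of total weight at most $1/2$ whose sides are unions of cells.*

Given this lemma, the algorithm handles a set $P$ of points and a set $G$ of halfspaces in three steps.

**Step 1: normalizing.** Translate so that some $x_p$ and some $y_h$ are zero, absorbing the resulting terms into $a_p$ and $b_h$. Choose $v_1,v_2,v_3$ among the $x_p$, each as far as possible from the span of its predecessors; use zero vectors once the span is exhausted. By the greedy choice, every $x_p$ is a combination of these vectors with coefficients of absolute value at most $4,2,1$.

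Replace $x_p$ by its coefficient vector and $y_h$ by $(\langle v_i,y_h\rangle)_{i\le3}$. This preserves inner products. Let $\lambda$ be the largest absolute value of a coordinate of a new $y_h$. Then $\lambda\le\sigma(P,G)$, where $\sigma(P,G)$ is computed from the original vectors.

If $\lambda=0$, the least $b_h$ settles every point, and we stop. Otherwise divide all $y_h,a_p,b_h$ by $\lambda$. Now all vectors lie in $C$.

**Step 2: marking.** In each cell that contains some $y_h$, select a halfspace with least $b_h$. Let $\varphi(x)$ be the maximum of $\langle x,y_h\rangle-b_h$ over the $O(1)$ selected halfspaces. Mark every point with $a_p<\varphi(x_p)$.

For every $h\in G$ and $x'\in[-5,5]^3$, we have $\langle x',y_h\rangle-b_h\le\varphi(x')+15\tau$. If an unmarked point $p$ violates $h$, we also have $\varphi(x_p)\le a_p<\langle x_p,y_h\rangle-b_h$. These two inequalities show that $(x_p,y_h)$ is tight.

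**Step 3: recursing.** Apply Lemma 3.1 to $\varphi$ and the uniform distributions on the $x_p$ and on the $y_h$. The cover can be found by exhaustive search: there are $O(1)$ possible covers, and testing one is a fixed semialgebraic condition on $O(1)$ numbers of $O(\log N)$ bits. For each rectangle $A_i\times B_i$, recurse on the points $P_i$ and halfspaces $G_i$ that fall in its sides, if both sets are nonempty. Recursive calls start again from the original coordinates.

**Analysis.** A call takes $O(|P|+|G|)$ time and has $O(1)$ children. Set
$$\Phi(P,G)=\big(|P||G|^\varepsilon+|P|^\varepsilon|G|\big)\,\sigma(P,G)^\varepsilon .$$
Since $\sigma(P_i,G_i)\le\lambda\,\sigma(A_i,B_i)$, the ratio $\Phi(P_i,G_i)/\Phi(P,G)$ is at most the weight of $A_i\times B_i$. So the sum of $\Phi$ drops by at least half from each level of the recursion to the next.

A nonzero value of $\sigma(P,G)$ lies between $N^{-O(1)}$ and $N^{O(1)}$. Thus a call with $\sigma>0$ costs $O(N^{O(\varepsilon)}\Phi)$, and a recursive call with $\sigma=0$ can be charged to its parent. The total time is $O((n+q)N^{O(\varepsilon)})$, as required.

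**Existence of the cover: passing to a limit.** We derive Lemma 3.1 from its counterpart for exact subgradients. Call a subset of $C\times C$ *negligible* if it can be covered by countably many Borel rectangles of arbitrarily small total weight. A countable union of negligible sets is negligible.

**Lemma 3.2** *For all $\mu,\nu$ and every admissible $\varphi$, the compact set $Z=\{(x,y)\in C\times C: y\in\partial\varphi(x)\}$ is negligible.*

**Proof of Lemma 3.1:** Suppose that every $\tau=2^{-j}$ has a counterexample $(\varphi_j,\mu_j,\nu_j)$, normalized so that $\varphi_j(0)=0$. Along a subsequence, $\varphi_j$ converges locally uniformly to an admissible $\varphi$, and the measures converge weakly to some $\mu,\nu$.

Apply Lemma 3.2 to the limit. By outer regularity, each rectangle can be enlarged to a relatively open one at an arbitrarily small cost in weight. So finitely many open rectangles $A_i\times B_i$, of total weight less than $1/2$, cover $Z$.

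Use the maximum norm and take neighborhoods relative to $C$. By compactness there is an $\eta>0$ such that the $2\eta$-neighborhood of each point of $Z$ lies in one rectangle. Let $A_i'$ be the closed set of points whose open $\eta$-neighborhood lies in $A_i$, and define $B_i'$ likewise.

Every limit of tight pairs belongs to $Z$, since $C$ is interior to $[-5,5]^3$. Hence, for large $j$, any product of two cells that contains a tight pair lies within distance $\eta$ of a single point of $Z$, and so inside some $A_i'\times B_i'$. The cells contained in $A_i'$ and in $B_i'$ therefore give a cover of the required form.

By weak convergence, $\limsup\mu_j(A_i')\le\mu(A_i)$, and similarly for $\nu_j$. So this cover has weight at most $1/2$ for large $j$, a contradiction. □

**Proof of Lemma 3.2:** Define the slack
$$S(x,y)=\varphi(x)-\langle x,y\rangle-\min_{x'\in C}\big(\varphi(x')-\langle x',y\rangle\big).$$
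It is Lipschitz and nonnegative on $C\times C$, and it vanishes on $Z$. Since $\langle x-x',y-y'\rangle=S(x,y')+S(x',y)-S(x,y)-S(x',y')$, we have
$$\sigma(A,B)\le2\sup_{A\times B}S.\tag{1}$$

Let $F(y)=\{x:(x,y)\in Z\}$, a compact convex set on which $\varphi$ is affine. Both $F$ and $\partial\varphi$ have closed graphs, so they are Borel maps for the Hausdorff metric. We will use a standard fact:

$(*)$ If $\varphi$ is affine on a convex set, then a subgradient at a relative interior point is a subgradient at every point of the set.

*Selections.* Let $\gamma$ be a Borel partial map with $\gamma(y)\in F(y)$. We claim that the pairs $(x,y)$ with $\partial\varphi(x)=\partial\varphi(\gamma(y))$ form a negligible set.

Partition $C$, according to the value of $\partial\varphi$, into finitely many Borel sets $A_i$ on each of which $\partial\varphi$ varies by at most $\eta$ in Hausdorff distance. Put $B_i=\gamma^{-1}(A_i)$. The rectangles $A_i\times B_i$ cover the pairs in question. For $(x,y)\in A_i\times B_i$, the vector $y$ is within $\eta$ of $\partial\varphi(x)$, so $S(x,y)=O(\eta)$. The $A_i$ are disjoint, and so are the $B_i$. By (1), the total weight is $O(\eta^\varepsilon)$, which proves the claim.

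We now divide the pairs $(x,y)\in Z$ into three cases.

*Case 1: $\dim F(y)=3$.* These sets have disjoint interiors, so there are only countably many such $y$. Each rectangle $C\times\{y\}$ has weight zero.

*Case 2: $\dim F(y)\le1$, or $\dim F(y)=2$ and $x$ is not an extreme point.* For each rational flat $\Pi$, including $\mathbb{R}^3$, consider the two maps $\gamma$ that send $y$ to the lexicographically first and last points of $F(y)\cap\Pi$.

One of these countably many maps puts $\gamma(y)$ in the relative interior of the same face of $F(y)$ as $x$. For a face of dimension 0, 1 or 2, take $\Pi$ to be $\mathbb{R}^3$, a plane crossing the face, or a line crossing the face, respectively. By $(*)$ we have $\partial\varphi(x)=\partial\varphi(\gamma(y))$, so the claim on selections applies.

*Case 3: $\dim F(y)=2$ and $x$ is an extreme point.* We may discard a $\nu$-null set of vectors $y$. By Lusin's theorem and a countable decomposition, it then suffices to treat $y$ in a compact set $Y$ on which $F$ is continuous and the following holds. After a permutation of coordinates, each $F(y)$ is the graph of an affine function $\ell_y$ over a planar convex set $\bar F(y)$, and all these planar sets contain a fixed disk with center $u_0$.

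We first show that the sets $F(y)$ are stacked. Let $y\neq y'$. For $x\in F(y)$ and $x'\in F(y')$, monotonicity of subgradients gives $\langle x-x',y-y'\rangle\ge0$. Letting $x,x'$ range over the disk shows that $y_3\ne y_3'$. Taking $x,x'$ over the same point then shows that $\ell_y-\ell_{y'}$ does not change sign on $\bar F(y)\cap\bar F(y')$.

Put $t(y)=\ell_y(u_0)$. If $t(y)=t(y')$, it follows that $\ell_y=\ell_{y'}$, and then $F(y)=F(y')$ by $(*)$. We may therefore write $F_t,\bar F_t,\ell_t$ for $t$ in the compact set $\Sigma=t(Y)$. These depend continuously on $t$, and
$$\ell_t\le\ell_{t'}\ \text{ on }\bar F_t\cap\bar F_{t'}\qquad\text{whenever }t<t'.\tag{2}$$
By symmetry about $u_0$, we get $|\ell_t-\ell_{t'}|\le2|t-t'|$ on the disk. Hence
$$S(x,y)=O(|t-t(y)|)\qquad\text{for }x\in F_t.\tag{3}$$
Indeed, this holds over the disk because $S$ is Lipschitz, and it extends to all of $F_t$ because $S(\cdot,y)$ is affine there.

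Fix an integer $\beta$ with $\beta^{\varepsilon/2}\ge12$. The intervals $[j\beta^{-i},(j+1)\beta^{-i})$ form level $i\ge0$ of a $\beta$-ary forest. Let $T(x)=\{t\in\Sigma:x\in F_t\}$. Say that $x$ *branches* in a level-$i$ interval $J$ if $T(x)\cap J$ contains two numbers more than $2\beta^{-i-1}$ apart. If $x$ does not branch in $J$, then $T(x)$ meets at most three children of $J$.

For a level-$L$ interval $J$, let $B_J=\{y\in Y:t(y)\in J\}$. Let $A_J$ consist of all $x$ such that $T(x)$ meets $J$ and $x$ branches in at most $\varepsilon L/2$ proper ancestors of $J$. A given $x$ belongs to $O(2^L3^L\beta^{\varepsilon L/2})$ of these sets, as we see by choosing the root, then the branching levels, and then the children. By (1) and (3), the rectangles $A_J\times B_J$ of level $L$ have total weight
$$O\big(6^L\beta^{\varepsilon L/2}\beta^{-\varepsilon L}\big)=O(2^{-L}).$$
So the pairs that are covered at infinitely many levels form a negligible set.

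Let $E$ be the Borel set of remaining pairs. We will show that each $y$ has at most $4\beta/\varepsilon$ partners in $E$. By the Lusin–Novikov theorem [12, Theorem 18.10], a Borel set with countable sections is a countable union of Borel graphs, so the claim on selections will then finish the proof.

Let $x_1,\dots,x_M$ be distinct partners of $y$, with planar projections $u_1,\dots,u_M$. These are extreme points of $\bar F(y)$, so no three are collinear. Choose $\eta\in(0,1/2)$ so small that no affine function equal to 1 at $u_0$ has absolute value at most $2\eta\beta$ at three of them.

The points $u_j'=(1-\eta)u_j+\eta u_0$ are interior to $\bar F(y)$. Let $J_i$ be the level-$i$ interval containing $t(y)$. By continuity, for all large $i$, every $u_j'$ lies in $\bar F_t$ for every $t\in\Sigma\cap J_i$. Extend $\ell_t$ across the gaps of $\Sigma$ by linear interpolation, so that still $\ell_t(u_0)=t$.

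Suppose that $i$ is large and $x_j$ branches in $J_i$, with witnesses $t<t'$. Then $[t,t']$ contains the closure $[c,c']$ of a child of $J_i$. By (2), the function $\xi\mapsto\ell_\xi(u_j')$ is nondecreasing on $[t,t']$. Since $\ell_t(u_j)=\ell_{t'}(u_j)$, its total increase is $\eta(t'-t)\le\eta\beta^{-i}$. Hence the affine function $\Delta=\beta^{i+1}(\ell_{c'}-\ell_c)$ satisfies
$$\Delta(u_0)=1,\qquad0\le\Delta(u_j')\le\eta\beta,\qquad\text{and so}\quad|\Delta(u_j)|\le2\eta\beta .$$
The function $\Delta$ depends only on the child. By the choice of $\eta$, each child serves at most two indices $j$, so at most $2\beta$ of the $x_j$ branch in $J_i$.

On the other hand, by the definition of $E$, each $x_j$ branches in more than $\varepsilon L/2$ of $J_0,\dots,J_{L-1}$ for all large $L$. Therefore $M\varepsilon L/2\le2\beta L+O(1)$. Letting $L\to\infty$ gives $M\le4\beta/\varepsilon$. □

This completes the proof of Lemma 2.1.

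**Remark.** The compactness argument gives no explicit value for $\tau$, so the algorithm is of theoretical interest only.

## 4 A reduction from grid covering in 5-d and higher

We first show how a violation budget can confine the solution to prescribed points.

**Lemma 4.1** *Let $\Gamma_1,\dots,\Gamma_g$ be nonempty families of hyperplanes in $\mathbb{R}^d$, with $\kappa$ hyperplanes in total, such that no two members of one family meet inside a box $Q$. Call a point of $Q$ a* candidate *if it lies on a member of each family. Put $k=\kappa-g$. There is a multiset $G$ of $O(\kappa)$ halfspaces such that, for every multiset $H'$ of halfspaces, $I_k(G\cup H')$ consists of the candidates that satisfy all of $H'$.*

**Proof:** Take both closed halfspaces of every hyperplane, and $\kappa$ copies of each halfspace defining $Q$. A point outside $Q$ has more than $k$ violations. A point of $Q$ that lies on exactly $j$ hyperplanes violates $\kappa-j$ members of $G$. Here $j\le g$, with equality exactly for the candidates. □

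Now take an instance of grid covering, and let $d\ge3D-1$. Put $m=\max\{2,\lceil U^{1/(d-1)}\rceil\}$. The reduction has three steps:

1. Lift the plane to $\mathbb{R}^d$, so that avoiding a polynomial becomes a linear constraint.
2. For each column, use $O(m)$ hyperplanes to create a candidate next to each of its lifted grid points.
3. Add one halfspace per polynomial, removing the candidates that it covers.

**Step 1: lifting.** Consider the monomials $x,\dots,x^{2D-2}$ and $xy,\dots,x^{D-1}y$. There are $3D-3\le d-2$ of them. List them as $\pi_2=x,\pi_3,\dots,\pi_{d-1}$, padding with zeros. Name the coordinates of $\mathbb{R}^d$ as $(y,w,z_2,\dots,z_{d-1})$, and set
$$v(x,y)=\big(y,\ y^2,\ \pi_2(x,y),\dots,\pi_{d-1}(x,y)\big).$$
For each input polynomial $P$ there is an affine function $\Lambda_P$, with polynomially bounded integer coefficients, such that $\Lambda_P(v(x,y))=(y-P(x))^2$.

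Let $Q=[-W,W]^d$, with $W=n^{O(1)}$, contain the unit neighborhoods of all $v(j,Y)$ for $1\le j\le r$ and $0\le Y<m^{d-1}$. Then let $M$ be a sufficiently large fixed power of $n$.

**Step 2: the hyperplanes.** For column $j$, define
$$u_2=M^2(z_2-j),\qquad u_i=u_2+M\big(z_i-\pi_i(j,y)\big)\quad(3\le i<d),\qquad u_1=y-\sum_{i=2}^{d-1}m^{i-1}u_i .$$
Each $\pi_i(j,y)$ is affine in $y$. So $(u_1,\dots,u_{d-1},w)$ is an affine coordinate system, in which $y=\sum_im^{i-1}u_i$. The $u_i$ will play the role of the base-$m$ digits of $y$. Column $j$ contributes the following hyperplanes, one for each integer $c$ in the stated range:
$$\begin{aligned}
\text{to }\Gamma_i\ (i<d):&\qquad u_i=c-c\,m^{i-1}y/M, && 0\le c<m;\\
\text{to }\Gamma_d:&\qquad u_1+\dots+u_{d-1}=c-w/M, && 0\le c<dm .
\end{aligned}$$

We check the assumption of Lemma 4.1. Inside $Q$, each right-hand side is within $1/4$ of $c$. So two hyperplanes of the same family and column do not meet in $Q$.

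Next, consider a point of $Q$ with $|z_2-j|\ge1/2$. There $u_2,\dots,u_{d-1}$ have a common sign and absolute value at least $M^2/4$. Consequently both $u_1$ and
$$u_1+\dots+u_{d-1}=y-\sum_{i\ge2}(m^{i-1}-1)u_i$$
have absolute value at least $M^2/4-W$. The point therefore lies on no hyperplane of column $j$. So hyperplanes of different columns do not meet in $Q$ either.

It follows that all the hyperplanes through a candidate belong to one column $j$. Let their constants be $c_1,\dots,c_d$, and put $Y=\sum_{i<d}m^{i-1}c_i$. Adding the first $d-1$ equations and comparing with the last gives
$$c_d-\sum_{i<d}c_i=\frac{w-Yy}{M}.$$
The left side is an integer, and the right side has absolute value less than 1. Hence both vanish, and $w=Yy$. Adding the first $d-1$ equations with weights $m^{i-1}$ gives
$$y=\frac{Y}{1+\sum_{i<d}m^{2i-2}c_i/M}.$$
Finally, $|u_i|\le m$ implies $|z_i-\pi_i(j,y)|\le2m/M$. Thus the candidate is within $n^{O(1)}/M$ of $v(j,Y)$, where the exponent does not depend on $M$.

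Conversely, take any $j$ and any $0\le Y<m^{d-1}$. Let $c_1,\dots,c_{d-1}$ be the digits of $Y$, and let $c_d$ be their sum. The formulas above then solve all $d$ equations. The solution is close to $v(j,Y)$, so it lies in $Q$. The candidates therefore correspond exactly to the pairs $(j,Y)$.

**Step 3: the polynomials.** Let $H'$ consist of the halfspace $y\le U-1/2$ and all halfspaces $\Lambda_P\ge1/2$. At the candidate for $(j,Y)$, the value of $\Lambda_P$ is within $1/4$ of the integer $(Y-P(j))^2$. So this candidate satisfies $H'$ exactly when $(j,Y)$ is an uncovered grid point. Since $\kappa=O(rm)$, Lemma 4.1 yields:

**Theorem 4.2** *Fix $D\ge2$ and $d\ge3D-1$. Grid covering reduces, in $O(n+k)$ time, to testing whether $I_k(H)=\emptyset$. Here $k=O(rU^{1/(d-1)})$, and $H$ consists of $n+O(k)$ halfspaces in $\mathbb{R}^d$ with polynomially bounded integer coefficients.*

**Corollary 4.3** *If the grid hypothesis holds for $D$, then $\theta_d\ge(d-1)D$ for every $d\ge3D-1$. In particular, if it holds for $D=2$, then $\theta_5=8$, and there is no $O^*(n+k^d)$ algorithm in any dimension $d\ge5$.*

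**Proof:** Suppose that $O^*(n)$ time is possible for all $k\le n^{1/\theta}$, where $\theta<(d-1)D$. Choose $\alpha\in(1,D)$ and $\rho\in(0,1)$ with $\theta(\rho+1/(d-1))<\alpha$. If $n\ge U^\alpha$, $r\le U^\rho$ and $n$ is large, the instance from Theorem 4.2 has $k^\theta\le n$. We may assume $\theta\ge1$, so it has $O(n)$ halfspaces and is solved in $O^*(n)$ time, contrary to the hypothesis.

The second statement follows from Theorem 2.2 and the inequality $2(d-1)>d$. □

**Arbitrary point sets.** With more dimensions, the grid can be replaced by a lookup table. Suppose we are given $q$ points and $n$ lines in the plane, and must decide whether every point lies on some line.

Let $e=d-6\ge1$ and $m=\lceil q^{1/e}\rceil$. Index the points as $p_c$ with $c\in\{0,\dots,m-1\}^e$, repeating some if necessary. Use coordinates $(u,w,z)\in\mathbb{R}^e\times\mathbb{R}\times\mathbb{R}^5$, and let $v$ be the lifting to $\mathbb{R}^5$ from step 1 with $D=2$. Choose a large box $[-W,W]^d$ and then $M\gg W$, both of polynomial size.

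Apply Lemma 4.1 to the $e+1$ families of parallel hyperplanes
$$u_i=a-a^2/M\quad(0\le a<m),\qquad\qquad u_1+\dots+u_e=a-w/M\quad(0\le a<em).$$
By the integrality argument of step 2, the candidates are the points of the box with $u_i=c_i-c_i^2/M$ and $w=|c|^2$ for some index $c$. The affine function
$$\psi_c=w-2\sum_ic_i(u_i+c_i^2/M)+|c|^2$$
vanishes at candidates of index $c$. At any other index $c'$, it equals $|c-c'|^2+O(m^3/M)\ge1/2$.

For each $c$, add the ten halfspaces expressing $\|z-v(p_c)\|_\infty\le4W\psi_c$. They force $z=v(p_c)$ at index $c$ and hold automatically at all other indices. For each line, linearize the square of its integer equation and require the result to be at least $1/2$ at $z$.

We obtain $O(n+q)$ halfspaces and $k=O(q^{1/e})$, and $I_k$ is nonempty exactly when some point lies on no line. An $O^*(n+k^d)$ algorithm would thus solve the planar problem in time $O^*(n+q^{d/e})$ for $q\le n$.

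Now let $n=q=N$. A $(1/b)$-cutting [5] splits the problem, in $O^*(Nb)$ time, into $O(b^2)$ subproblems with $O(N/b)$ lines and $O(N/b^2)$ points each. The total time becomes $O^*(Nb+b^2(N/b^2)^{d/e})$. Setting $b=N^{6/(d+6)}$ gives:

**Theorem 4.4** *Suppose that, for some $d\ge13$, LP with at most $k$ violations in $\mathbb{R}^d$ takes $O^*(n+k^d)$ time on polynomially bounded integer inputs. Then, on such inputs, we can decide whether each of $N$ points in the plane lies on one of $N$ lines in time $O(N^{1+6/(d+6)+\varepsilon})$. For small $\varepsilon$, this exponent is less than $4/3$.*

## 5 On the feasible case

The feasible problem in $\mathbb{R}^{d+1}$ behaves like the general problem in $\mathbb{R}^d$, as in [3, 13].

In one direction, find $p_0\in I_0(H)$ by LP. The set $I_k(H)$ is star-shaped about $p_0$. So, for $\xi\le f(p_0)$, the optimum is at most $\xi$ exactly when $I_k(H)$ meets the hyperplane $f=\xi$. This is a $d$-dimensional question. A finite optimum is a rational number of $O(\log n)$ bits, so binary search with $O(\log n)$ such questions, followed by rational rounding, determines it. One more question yields an optimal point.

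In the other direction, replace each constraint $\langle a,x\rangle\le b$ of a general instance by $\langle a,x\rangle\le b+\delta$, and minimize $\delta$. The new instance is feasible, and its optimum is at most zero exactly when the original $I_k(H)$ is nonempty. Theorem 2.2 and Corollary 4.3 now give:

**Theorem 5.1** *For feasible instances with polynomially bounded integer coefficients, LP with at most $k$ violations can be solved with high probability in $O^*(n+k^4)$ time in $\mathbb{R}^5$, and in $O^*(n+k^8)$ time in $\mathbb{R}^6$. Under the grid hypothesis for $D=2$, the exponent 8 cannot be lowered.*

## 6 Conclusions

For polynomially bounded integer inputs, time $O^*(n+k^d)$ is achievable for $d\le4$. Under the grid hypothesis for lines, these are the only such dimensions, and the threshold for almost linear time in 5-d is $k=n^{1/8}$.

Several questions remain. Our 4-d algorithm depends on bounded precision and loses a factor $n^\varepsilon$; a real-RAM algorithm with polylogarithmic overhead would be preferable. We have not determined the full tradeoff between $n$ and $k$ in 5-d, or the exact value of $\theta_d$ for $d\ge6$. It would also be valuable to derive the lower bound for $5\le d\le12$ from an incidence problem on unrestricted point sets.
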